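# Optimal Equilibrium Tracking without Communication or Knowledge of the Rate of Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent players who face a changing general-sum game for $T$ periods and observe only their own noisy payoffs. Crippa, Gur and Light (2025) showed that play tracks the equilibria of the stage games when every policy is tuned to a bound on the number of changes $V$. We show that the tuning can be removed. For every finite action space, a single profile of policies tracks the correlated equilibria with error of order $\sqrt{(V+1)T}$, up to logarithmic factors, for all $V$ at once. The players do not communicate, share no randomness, and never see each other's actions. The rate is optimal even for a central planner who knows $V$. The same profile handles gradual drift and competes with dynamic benchmarks of every size, which no policy can do against arbitrary opponents. The policies are Bayesian. They rely on tests designed so that each player's learning creates less uncertainty for the others than it removes for herself. The result is information-theoretic: the policies are not computationally efficient.

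## 1 Introduction

### 1.1 Motivation

Pricing and bidding algorithms compete in markets whose conditions keep changing. Each algorithm typically sees its own revenue and little else. A platform that supplies such algorithms would like their joint behavior to stay close to an equilibrium of the current market.

Crippa, Gur and Light (2025), henceforth CGL, formalized this goal through a *tracking error*. It compares the distribution of play between consecutive changes of the game with the equilibria of that game. They showed that the error is sub-linear under suitable policies that compete with changing sequences of actions. These policies take a bound on the number of changes as an input.

Such a bound is rarely available, and a player cannot easily estimate it. When her revenue moves, the market may have changed, or her competitors may simply be learning. If she responds by learning faster, she makes the environment less stable for them, and they may respond in the same way. This paper asks whether independent players can nevertheless track equilibria as well as if they knew the rate of change.

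### 1.2 Limitation of tuned policies in non-stationary multi-agent systems

**Example 1 (How often to experiment).** A seller chooses between a regular price, which earns $1/2$, and a premium price. The premium price earns $1$ if her competitor prices high and $0$ otherwise. She observes only her own revenue.

Suppose that, while the premium price is unprofitable, she tries it in a fraction $\gamma$ of the periods. She loses about $\gamma T$ if nothing changes, and about $1/\gamma$ each time it becomes profitable. The choice $\gamma=T^{-1/2}$ suits a stable market but gives a linear loss with $\sqrt T$ changes. The choice $\gamma=T^{-1/4}$ suits $\sqrt T$ changes but loses $T^{3/4}$ in a stable market.

A single decision maker can escape this trade-off by running occasional bursts of experiments at random times. In a game, the opponents may react to a burst and erase what it was meant to detect. A burst also moves the other players away from their best replies. Proposition 1 below shows that the first obstacle cannot be overcome against arbitrary opponents. A solution must therefore use the fact that the opponents are learners too.

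### 1.3 Main contributions

**Equilibrium analysis.** Our main result, Theorem 1, gives one profile of policies with tracking error $\tilde O(\sqrt{(V+1)T})$ for every $V$, when the action space is fixed. It holds for any number of players, for noisy payoffs, and for correlated (hence also coarse correlated) equilibria. It needs no lower bound on the size of the changes or on the influence that players have on one another. Proposition 2 gives a matching lower bound.

**Method.** Players reply to forecasts from a common Bayesian model, which describes both the games and the other players' learning. The difficulty is that a player who reacts to private noise becomes a new source of uncertainty for everyone else. We let players update only through coarse signals that are almost always determined by the games and by short private seeds. The total amount to be learned is then of order $V+1$, up to logarithms. Each player sets her exploration rate by how surprised she has been so far.

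**Drift and welfare.** The same policies have error $\tilde O(\sqrt T+\Delta^{1/3}T^{2/3})$ when payoffs drift by an unknown total amount $\Delta$. They also achieve the welfare guarantees of smooth games without tuning.

## 2 Literature Review

**Single-agent learning.** The Exp3S policy of Auer et al. (2002) has regret $\tilde O(\sqrt{(C+1)T})$ against sequences with a known number $C$ of action changes. For stochastic rewards, Auer, Gajane and Ortner (2019) and Wei and Luo (2021) remove the need to know the number of changes by testing at random times and on many scales. Our audits follow this idea. Zhang (2026) obtains the optimal rate for all $C$ against an oblivious adversary, and separates testing rounds from learning rounds. Against adaptive adversaries such adaptation is impossible (Marinov and Zimmert 2021; Qian and Wei 2026). Since learning opponents are adaptive, the positive results do not transfer to games.

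**Learning in time-varying games.** Duvocelle et al. (2018) and Anagnostides et al. (2023) study gradient-based learning in changing games, relying on special structure or on richer feedback. For general games with bandit feedback, the closest papers are CGL and Jiang et al. (2023). CGL treat independent players who know a bound on $V$. Jiang et al. treat unknown variation through jointly scheduled tests and restarts, and obtain rates $V^{1/4}T^{3/4}$ and $\Delta^{1/5}T^{4/5}$. They also identify the cost that one player's test imposes on the others. Their criterion is evaluated period by period and is stronger than the tracking error, and their method covers Markov games. For the tracking error, we improve both rates and remove the coordination.

**Bayesian learning in games.** Our players are myopic Bayesians as in Jordan (1991), and their model contains a grain of truth as in Kalai and Lehrer (1993). Revising beliefs through statistical tests appears in Foster and Young (2003). In those papers actions are observed, so the feedback loop created by private payoff noise does not arise.

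**Tools.** We use log-barrier replies to forecasts (Abe and Long 1999; Foster and Rakhlin 2020; in zero-sum games, Hait et al. 2026) and a halving argument (Littlestone 1988). Random thresholds that rarely produce close calls come from differential privacy and replicable learning (Hardt and Rothblum 2010; Impagliazzo et al. 2022). The reduction to short seeds adapts an argument of Newman (1991).

## 3 Model

### 3.1 Primitives and notations

There are $N$ players. Player $i$ has a finite action set $A^i$ with at least two elements. Let $A=\prod_iA^i$ and $K=\max_i|A^i|$. A game is a vector $u=(u^i)_i$ of functions $u^i:A\to[0,1]$, extended multilinearly to mixed actions. We write $\|u-v\|=\max_{i,a}|u^i(a)-v^i(a)|$ and $[n]=\{1,\dots,n\}$. From now on, $\tilde O$ hides factors polynomial in $N$, $K$ and $\ln T$.

An unknown sequence of games $(u_t)_{t\in[T]}$ is fixed before play. It has $V=\sum_{t<T}\mathbf 1(u_t\ne u_{t+1})$ changes, which divide the horizon into batches $\mathcal T_1,\dots,\mathcal T_{V+1}$. The game in batch $k$ is $u_{(k)}$.

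In period $t$ the players choose $a_t\in A$. Player $i$ then observes a payoff in $[0,1]$ whose mean, given the past and $a_t$, is $u^i_t(a_t)$. Deterministic payoffs are a special case. A policy uses only the player's own actions, own payoffs and private randomness. It may depend on $A$, $T$ and the player's index.

### 3.2 Dynamic benchmarks

For an interval $I\subseteq[T]$, let
$$\mathrm{Reg}^i(I)=\max_{\psi:A^i\to A^i}\ \mathbb E\sum_{t\in I}\big[u_t^i(\psi(a_t^i),a_t^{-i})-u_t^i(a_t)\big]\ \ge 0 .$$
Let $\mathrm{Reg}^i_C$ be the maximum of $\sum_I\mathrm{Reg}^i(I)$ over partitions of $[T]$ into at most $C+1$ intervals. This quantity bounds the regret against every action sequence with at most $C$ changes. It also bounds the internal dynamic regret of CGL.

CGL call a policy *dynamic benchmark consistent* with respect to $(C_T)$ if its expected regret against each sequence with at most $C_T$ changes is $o(T)$, uniformly over all strategies of the opponents.

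### 3.3 Equilibria and tracking error

For a distribution $q$ on $A$, let
$$\mathrm{gap}(q;u)=\max_i\max_{\psi:A^i\to A^i}\mathbb E_{a\sim q}\big[u^i(\psi(a^i),a^{-i})-u^i(a)\big].$$
The gap vanishes exactly on the set $\mathcal{CE}(u)$ of correlated equilibria. As in CGL, the distribution of play on $I$ is $\bar\delta_I=\mathbb E\big[|I|^{-1}\sum_{t\in I}\delta_{a_t}\big]$.

**Definition 1 (Tracking error).** $\displaystyle err=\sum_{k=1}^{V+1}|\mathcal T_k|\,\mathrm{gap}(\bar\delta_{\mathcal T_k};u_{(k)})$.

Clearly $err\le\sum_i\mathrm{Reg}^i_V$.

CGL use the distance to the equilibrium set in place of the gap. By the error bound of Hoffman (1952) for linear inequalities, each game has a constant such that the $\ell_1$-distance satisfies
$$\mathrm{gap}(q;u)\le d_1(q,\mathcal{CE}(u))\le \mathrm{const}(u)\,\mathrm{gap}(q;u).\tag{1}$$
The two errors are therefore equivalent when the games come from a fixed finite set, as CGL assume.

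### 3.4 Discussion and extensions

To treat abrupt changes, drift and structured classes of games together, we let the policies depend on a finite non-empty *catalog* $\mathcal U$ of games. The true games need not belong to it.

**Definition 2 (Effective number of batches).** $B$ is the smallest number of intervals in a partition of $[T]$ such that each interval $I$ has a game $v\in\mathcal U$ with $\|u_t-v\|\le|I|^{-1/2}$ for all $t\in I$.

The *universal catalog* consists of all games whose entries are multiples of $1/\lceil\sqrt T\rceil$. It encodes no information about payoffs. It has $\ln|\mathcal U|=\tilde O(|A|)$, and $B\le V+1$ for every sequence.

If the games are known to depend in a Lipschitz way on $d$ bounded parameters, as in logit pricing, a catalog with $\ln|\mathcal U|=O(d\ln T)$ also gives $B\le V+1$.

## 4 Tracking without knowledge of the number of changes

### 4.1 Two limits

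The first result shows that individual guarantees against arbitrary opponents cannot be freed from tuning. It is in the spirit of Marinov and Zimmert (2021).

**Proposition 1 (No universally consistent policy).** *In Example 1, no policy of the seller is dynamic benchmark consistent with respect to every sub-linear sequence $(C_T)$.*

The second result is the standard single-agent lower bound, stated for the tracking error.

**Proposition 2 (Lower bound).** *There are two games with deterministic payoffs with the following property. For every $1\le V<T$ and every planner who knows $V$, controls all players and sees all payoffs, some sequence of these games with at most $V$ changes has $err\ge\sqrt{VT}/16$.*

Both proofs appear in Appendix A.

### 4.2 General-sum games

**Theorem 1 (Optimal tracking without tuning).** *For every $A$, $T$ and catalog $\mathcal U$, there is a profile of policies such that, for every sequence of games, every player $i$ and every $C\ge0$,*
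$$\mathrm{Reg}^i_C\le\kappa\sqrt{\big(C+B\ln(e|\mathcal U|)\big)\,T},\qquad \kappa=O\big(N^4K^4\ln^7(eT)\big).$$

Taking $C=V$ gives the following.

**Corollary 1 (Tracking correlated equilibria).** *With the universal catalog, every sequence of games satisfies*
$$err=\tilde O\big(\sqrt{|A|(V+1)T}\big).$$
*If the games belong to a known finite set $\mathcal U$, the factor $|A|$ can be replaced by $\ln(e|\mathcal U|)$.*

When the game changes slightly in every period, batches are single periods and Definition 1 no longer averages play. CGL leave open how to measure tracking in that case. One option is to allow any partition:
$$err^{\mathrm{dr}}=\min_{\text{partitions}}\ \sum_I\sum_{t\in I}\mathrm{gap}(\bar\delta_I;u_t).$$
The distribution of play on each interval must then be close to an equilibrium of the games in that interval, on average.

**Corollary 2 (Drifting games).** *Let $\Delta=\sum_{t<T}\|u_{t+1}-u_t\|$. With the universal catalog,*
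$$err^{\mathrm{dr}}=\tilde O\big(\sqrt{|A|}\,(\sqrt T+\Delta^{1/3}T^{2/3})\big).$$

The dependence on $\Delta$ and $T$ is that of a single agent who knows $\Delta$ (Besbes, Gur and Zeevi 2014).

### 4.3 The policies

Set
$$L=\lceil\log_2T\rceil+1,\qquad w=4\sqrt{\ln T},\qquad \Theta=4+20N\ln T,\qquad M=(T|A|)^5 .$$

**Calendar.** A *lane* is a tuple $(i,y,z,p,k)$. Here $i$ is a player, called its owner, $y,z\in A^i$ may coincide, $p\in\{2^{-1},\dots,2^{-L}\}$, and $k\in\{0,\dots,L-1\}$. There are $P\le NK^2L^2$ lanes. We assume $T\ge\max\{8,P\}$, since otherwise the theorem is trivial.

The horizon is divided into $R=\lfloor T/P\rfloor$ *rounds* of $P$ consecutive periods, one period for each lane. In the leftover periods everyone plays a fixed action.

A *window* of the lane $(i,y,z,p,k)$ is a set of rounds $J=\{j2^k+1,\dots,(j+1)2^k\}\subseteq[R]$. Windows of different lanes count as distinct, and there are at most $T$ windows in total. After its last round, a window gives its owner a *signal* in $\{-1,0,1\}$. Windows that end together are processed in a fixed order.

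**Seeds and records.** Each player privately draws a *seed* uniformly from $[M]$. A table, fixed in advance, assigns a *coin* $(b,\theta)\in\{0,1\}\times[2,\Theta]$ to each window and each seed value. The owner of $J$ uses the entry $(b_J,\theta_J)$ at her own seed.

A player's *record* consists of her seed and her signals so far. Her *nominal strategy* $x_\tau^i$ for round $\tau$ is a function of her record at the start of that round.

**Play.** In the period of lane $(i,y,z,p,k)$, everyone draws an action from their nominal strategy, with one exception. If the round lies in a window $J$ of the lane and $p\le x^i_\tau(z)<2p$, the owner plays
$$z\quad\text{if }b_J=1,\qquad\qquad \frac{x^i_\tau-p\,\delta_z}{1-p}\quad\text{if }b_J=0 .\tag{2}$$
The owner converts her payoff $r$ into a Bernoulli$(r)$ bit. The other players ignore their payoffs in this period.

**Signals.** For a window $J$ of this lane, let
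$$c_\tau=x_\tau^i(y)\,\mathbf 1\big(p\le x_\tau^i(z)<2p\big),\qquad n_J=\sum_{\tau\in J}c_\tau .$$
The window is *audited* if $b_J=1$ and $n_J>0$. Otherwise its signal is $0$.

For an audited window, let $Y_J$ be the sum of the owner's bits in the lane, weighted by $c_\tau$. Define
$$\zeta_J(\mu)=\frac{\mu-\mathrm{med}_J}{w\sqrt{n_J}},\qquad \mathrm{sgn}_\theta(\zeta)=\mathbf 1(\zeta>\theta)-\mathbf 1(\zeta<-\theta),$$
where the center $\mathrm{med}_J$ is specified next. The signal is $\mathrm{sgn}_{\theta_J}(\zeta_J(Y_J))$. A non-zero signal is an *alarm*.

**The common model.** The players interpret their records through a probability measure $Q$. A *path* of $Q$ lists all seeds, a game $v_\tau\in\mathcal U$ for each round, and all signals. It therefore determines all nominal strategies, and also the quantities
$$\mu_J=\sum_{\tau\in J}c_\tau\,v^i_\tau(z,x_\tau^{-i}).$$
The center $\mathrm{med}_J$ is a median of $\mu_J$ under $Q$, given the owner's record just before $J$ is processed. Paths are generated as follows.

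1. Seeds are independent and uniform, and $v_1$ is uniform on $\mathcal U$. In each later round, the game is redrawn uniformly with probability $1/T$ and is otherwise kept.
2. A window that is not audited has signal $0$.
3. For an audited window, a signal is *plausible* if it equals $\mathrm{sgn}_{\theta_J}(\zeta)$ for some $\zeta$ with $|\zeta-\zeta_J(\mu_J)|\le1$. Each implausible signal has probability $1/T$. The plausible signals share the remaining probability equally.

Since $\theta_J\ge2$, one or two signals are plausible. There are two only if $\big||\zeta_J(\mu_J)|-\theta_J\big|\le1$.

**Nominal strategies.** A player's *surprisal* is $S=-\ln Q(\text{her record})$. Her *counter* is $\ell=1+\lfloor S\rfloor$. At the start of round $\tau$, she sets $\gamma^i_\tau=\sqrt{\ell/R}$ and
$$\hat m_\tau^i(z)=\mathbb E_Q\big[v_\tau^i(z,x_\tau^{-i})\mid\text{her record}\big],\qquad x_\tau^i=\arg\max_{x}\Big\{\langle x,\hat m^i_\tau\rangle+\gamma^i_\tau\sum_z\ln x(z)\Big\},\tag{3}$$
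where $x$ ranges over her mixed actions.

The forecasts depend on the strategies of the other players, so (3) is a fixed-point condition. A solution and the table of coins are selected in Appendix B.1. The selection depends only on $A$, $T$ and $\mathcal U$.

**Main ideas of the proof of Theorem 1.** The full argument is in Appendix B and has three parts.

*Surprisal is small.* Tests are centered at a median, so each alarm raises the owner's surprisal by a constant. Surprisal is also at most the cost of describing the whole run under $Q$. Given the games and seeds, that cost comes mainly from close calls. The random thresholds make close calls at least $8N$ times rarer than alarms, apart from a controlled set of exceptions. These inequalities together bound the expected surprisal by $\tilde O(B\ln(e|\mathcal U|))$.

*Surprisal controls regret.* The forecast averages the paths that agree with the record. A path that misjudges action $z$ on a window is exposed with probability about $x(z)$. Rarely played actions are thus audited rarely, but the log-barrier gives them a forecast disadvantage of about $\gamma/x(z)$. The two effects balance. The nominal regret is of order $\gamma R+\ell/\gamma+\sqrt{(C+\ell)R}$.

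*Audits do not disturb play.* If $b_J$ is a fresh Bernoulli$(p)$ variable, (2) averages to the nominal strategy, and nobody reacts while a window is open. Fresh coins would cost too much to describe under $Q$. The table imitates them with seeds of $O(\ln(T|A|))$ bits. ∎

### 4.4 Revisiting Example 1

Give the competitor any fixed payoff function, and let both sellers use the policies above. Each has regret $\tilde O(\sqrt{(C+1)T})$ against price sequences with $C$ changes, for all $C$ at once. If the market changes $V$ times, the bound becomes $\tilde O(\sqrt{(C+V+1)T})$. By Proposition 1, the seller could not secure this alone.

CGL show that dynamic benchmark consistency is necessary for tracking (their Theorem 3). There is no conflict, because the opponents' policies in that result are chosen adversarially.

## 5 Social efficiency of outcomes

Let $\mathrm{SW}_t=\sum_iu^i_t$. Following Roughgarden (2015), the game $u_t$ is $(\lambda,\mu)$-smooth, with $\lambda\ge0$ and $\mu>-1$, if
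$$\sum_iu_t^i(o^i,a^{-i})\ge\lambda\,\mathrm{SW}_t(o)-\mu\,\mathrm{SW}_t(a)\qquad\text{for all }a,o\in A .$$

**Corollary 3 (Welfare without tuning).** *Use the universal catalog. If all stage games are $(\lambda,\mu)$-smooth, then*
$$\sum_t\mathbb E\,\mathrm{SW}_t(a_t)\ge\frac{\lambda}{1+\mu}\sum_t\max_a\mathrm{SW}_t(a)-\frac{\tilde O\big(\sqrt{|A|(V+1)T}\big)}{1+\mu}.$$
*For arbitrary stage games,*
$$\sum_t\mathbb E\,\mathrm{SW}_t(a_t)\ge\sum_t\min_{q\in\mathcal{CE}(u_t)}\mathbb E_q\,\mathrm{SW}_t-\max_t\mathrm{const}(u_t)\cdot\tilde O\big(\sqrt{|A|(V+1)T}\big).$$

The first bound is that of Proposition 2 in CGL, with no benchmark size to choose.

## 6 Concluding remarks

**Summary and implications.** For a fixed action space, neither knowledge of the rate of change nor communication improves the worst-case tracking error by more than logarithmic factors. It is enough that the players' algorithms be designed together, before anything is known about the market.

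**Future research directions.** The result has four limitations.

- The policies require fixed points over exponentially many records. An efficient version is open.
- For unstructured games the bound contains $\sqrt{|A|}$, a factor that tuned policies avoid. We do not know whether it is necessary.
- The players use a common calendar and know their own indices.
- As in CGL, the guarantee concerns the expected distribution of play. Audits are balanced only in expectation, and we make no claim about realized frequencies.

# Appendix

## A Proofs of §4.1

**Proof of Proposition 1.** Suppose such a policy exists. Let $n$ be its expected number of premium prices when the competitor prices high independently with probability $1/4$. Its regret against the regular price is $n/4$, so $n=o(T)$.

For large $T$, divide the horizon into blocks of length $m=\lfloor T/(16(n+1))\rfloor\ge1$, the last possibly shorter. Give each block an independent label, which is "high" with probability $1/4$ and "low" otherwise. In each block, the competitor follows the label up to and including the seller's first premium price. For the rest of the block she prices high independently with probability $1/4$.

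Averaged over labels, the seller's observations have the same law as before. She therefore uses $n$ premium prices and earns at most $T/2$ in expectation.

Consider the benchmark that charges the premium price exactly in the high blocks. In expectation it earns at least $5T/8-mn\ge9T/16$. Hence some fixed labeling gives regret at least $T/16$ against a fixed sequence with at most $32(n+1)$ changes. The running maximum of this bound over $T$ is a non-decreasing sub-linear sequence, which is a contradiction. ∎

**Proof of Proposition 2.** All players except the first have constant payoffs. Player 1 earns $1/2$ from a safe action. Her other actions earn $0$ in the first game and $1$ in the second. The tracking error equals her expected loss relative to playing a dominant action in every period.

Take $m=\lceil V/2\rceil$ blocks of length $n=\lfloor T/m\rfloor$, and specify them in order. Suppose the current block is filled with the first game.

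- If the expected number of unsafe actions in the block is at least $\sqrt n/4$, keep it so. The loss is at least $\sqrt n/8$.
- Otherwise, among $\lfloor\sqrt n\rfloor$ disjoint sub-intervals of length $\lfloor\sqrt n\rfloor$, one contains no unsafe action with probability at least $1/2$. Use the second game from its start to the end of the block. This leaves that probability unchanged, so the loss is at least $\lfloor\sqrt n\rfloor/4\ge\sqrt n/8$.

Keep the last game in any leftover periods. There are at most $2m-1\le V$ changes, and the loss is at least $m\sqrt n/8\ge\sqrt{VT}/16$. ∎

## B Proof of Theorem 1

Throughout, $\mathbb E$ and $\mathbb P$ refer to actual play. The measure $Q$ is only the players' model. Set $W=(2\Theta+2)w$ and $\varepsilon=1/(T|A|)$.

### B.1 Preliminaries and construction

**Rounding.** Only one payoff bit is used in each period, so the law of play depends only on the mean payoffs. Round all means to multiples of $T^{-2}$. Coupling the bits shows that the law of play changes by at most $1/T$ in total variation. Hence $\mathrm{Reg}_C^i$ changes by at most $4$. It suffices to treat such *grid sequences*, with the tolerance in Definition 2 relaxed to $2|I|^{-1/2}$.

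For each grid sequence, fix a smallest partition with this tolerance, together with its catalog games. Call its intervals *pieces*, and let $B$ now denote their number. Let $\tilde v_\tau$ be the catalog game of the piece containing the first period of round $\tau$. Let $\rho_\tau$ be the maximum of $\|u_t-\tilde v_\tau\|$ over the periods of that round.

At most $\min\{B,R\}$ rounds meet more than one piece. The $R'$ rounds lying inside a given piece contribute at most $2\sqrt{R'}$ to $\sum_\tau\rho_\tau$. Therefore
$$\sum_\tau\rho_\tau\le3\sqrt{BR}.\tag{4}$$

**Quantities attached to a window.** Let $J$ be a window of lane $(i,y,z,p,k)$, write $p_J=p$, and let $t(\tau)$ be the lane's period in round $\tau$. Using the actual nominal strategies, define
$$\tilde m^i_\tau(z)=\tilde v^i_\tau(z,x_\tau^{-i}),\qquad \tilde\mu_J=\sum_{\tau\in J}c_\tau\tilde m^i_\tau(z),\qquad \mu_J^*=\sum_{\tau\in J}c_\tau u^i_{t(\tau)}(z,x_\tau^{-i}).$$
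An audited window is *close* if $\big||\zeta_J(\tilde\mu_J)|-\theta_J\big|\le1$. It is *clear* if $|\zeta_J(\tilde\mu_J)|>\theta_J+1$.

Consider the paths $h$ of $Q$ that agree with the owner's actual record just before $J$ is processed. They all have the actual weights $c_\tau$ on $J$. Such a path *misjudges* $J$ if
$$|\mu_J(h)-\mu_J^*|>W\sqrt{n_J}.$$
Let $\phi_J$ be the $Q$-probability of misjudging $J$, conditional on that record. Let $\ell_J$ be the owner's counter at that time. Note that $\phi_J=0$ if $n_J=0$.

**Ideal coins.** An *ideal coin* for $J$ is a pair $(b,\theta)$ independent of everything else. Its components are independent, $b$ is Bernoulli$(p_J)$, and $\theta=\max\{2,\Theta-20NX\}$ with $X$ standard exponential. For every $\zeta\ge0$,
$$\mathbb P(|\zeta-\theta|\le1)\le\frac1{8N}\,\mathbb P(\zeta>\theta+1)+\frac1T.\tag{5}$$
Indeed, if $\zeta\le3$, the left side is at most $\mathbb P(\theta\le4)=1/T$. If $\zeta>3$, use $\mathbb P(\theta\le s)=\min\{1,e^{(s-\Theta)/(20N)}\}$ for $s\ge2$, together with $e^{1/(10N)}-1\le1/(8N)$.

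Let $H_J$ list all seeds and all signals that precede the signal of $J$. For a given grid sequence, each of the following is a function $F(H_J,b,\theta)$ with values in $[-1,1]$:

- **(a)** for each $\tau\in J$ and $a\in A$, the probability assigned to $a$ by the mixed actions used in period $t(\tau)$;
- **(b)** $\mathbf 1(J\text{ is close})-\frac1{8N}\mathbf 1(J\text{ is clear})$;
- **(c)** $b\,\phi_J/\sqrt{\ell_J}$.

**Lemma 1 (Construction).** *The model $Q$, the nominal strategies and the table can be chosen so that (3) holds and the following is true. For every grid sequence, every window $J$ and every function in (a)–(c), replacing the actual coin by an ideal coin changes $\mathbb EF$ by at most $\varepsilon$.*

*Proof.* We proceed in chronological order. At the start of round $\tau$, extend $Q$ by the game $v_\tau$.

Each player has finitely many records of positive $Q$-probability. They include every record that can occur in actual play, because an audited window gives positive probability to all three signals. Assign a mixed action to each such record of each player. The forecasts in (3) are continuous in this assignment. The maximizer in (3) is unique and continuous in the forecast. Brouwer's theorem gives a solution of (3), and we fix one.

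Now take the windows that end in round $\tau$, in order. For the current window $J$, the medians and the functions (a)–(c) are already determined.

So is the actual law of $H_J$ under each grid sequence. To see this, note that the coin of an unprocessed window affects only the periods of that window's lane and rounds. The payoffs of those periods enter no earlier signal.

Draw independent ideal coins $\xi_1,\dots,\xi_M$ as the table entries for $J$. Given these entries, the actual expectation of $F$ is
$$\frac1M\sum_{s=1}^M\mathbb E\big[F(H_J,\xi_s)\mid\text{the owner's seed is }s\big].$$
As a function of the entries, this is an average of $M$ independent variables in $[-1,1]$. Its mean is the expectation of $F$ under an ideal coin. By Hoeffding's inequality, it deviates by more than $\varepsilon$ with probability at most $2\exp(-(T|A|)^3/2)$.

There are at most $(T|A|+2)(T^2+1)^{TN|A|}$ pairs of a function and a grid sequence. The logarithm of twice this number is at most $2(T|A|)^2<(T|A|)^3/2$. Hence some choice of entries works for all pairs. Fix it, and extend $Q$ by the signal of $J$. ∎

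The first-order condition in (3) reads
$$\hat m^i_\tau(z)+\frac{\gamma^i_\tau}{x^i_\tau(z)}=\langle x^i_\tau,\hat m^i_\tau\rangle+|A^i|\gamma^i_\tau\qquad\text{for all }z.\tag{6}$$
It gives $x^i_\tau(z)\ge1/(\sqrt R+K)\ge1/(2T)$. Each $x_\tau^i(z)$ therefore lies in $[p,2p)$ for exactly one admissible value of $p$.

**Exceptional windows.** Call an audited window *noisy* if $|Y_J-\mu^*_J|>\frac w2\sqrt{n_J}$.

Condition on the seeds, and suppose $b_J=1$. Then $Y_J-\mu_J^*$ is a sum of martingale differences whose ranges have predictable lengths $c_\tau$, and $\sum c_\tau^2\le n_J$. For each fixed $n>0$, the Azuma–Hoeffding inequality gives
$$\mathbb P\big(|Y_J-\mu_J^*|>\sqrt{2n\ln T},\ n_J\le n\big)\le2T^{-4}.$$
If $n_J>0$, it lies in $(n/2,n]$ for one of at most $2L+1$ powers of two. So a window is noisy with probability at most $(4L+2)T^{-4}\le T^{-2}$. The expected number of noisy windows is at most $1$.

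Call a window *bad* if it is noisy or if its rounds meet more than one piece. The number $n_{\rm bad}$ of bad windows satisfies $\mathbb E\,n_{\rm bad}\le PB+1$.

If $J$ lies inside a piece, then $|\mu_J^*-\tilde\mu_J|\le2n_J/\sqrt{|J|}\le\frac w2\sqrt{n_J}$. Thus every audited window that is not bad satisfies
$$|\zeta_J(Y_J)-\zeta_J(\tilde\mu_J)|\le1.\tag{7}$$

### B.2 Surprisal is small

Let $D_J\ge0$ be the increase in the owner's surprisal caused by the signal of $J$. The signal $+1$ is plausible only on paths with $\mu_J>\mathrm{med}_J$. Its conditional $Q$-probability is therefore at most $\frac12+\frac1{2T}<e^{-1/2}$. The same holds for $-1$. Hence
$$D_J\ge\tfrac12\quad\text{whenever }J\text{ raises an alarm.}\tag{8}$$

**Lemma 2 (Total surprisal).** *The final counter $\bar\ell^i$ of each player satisfies $\mathbb E\bar\ell^i=O(\Lambda)$, where*
$$\Lambda=N\ln M+B\ln|\mathcal U|+PB\ln T .$$

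*Proof.* Let $\tilde h$ be the path formed by the actual seeds, the games $(\tilde v_\tau)$ and the actual signals. Set $\tilde S=-\ln Q(\tilde h)$, which is a bounded random variable. The path agrees with every player's final record, so every final surprisal is at most $\tilde S$.

Along $\tilde h$ the nominal strategies are the actual ones, so $\mu_J(\tilde h)=\tilde\mu_J$. We bound the contributions to $\tilde S$ one at a time.

- The seeds contribute $N\ln M$.
- The games contribute at most $B\ln(T|\mathcal U|)+2$.
- A window that is not audited contributes $0$.
- A bad window contributes at most $\ln T$.
- In every other window the actual signal is plausible, by (7). It contributes at most $\ln3$ if the window is close, and at most $-\ln(1-2/T)\le4/T$ otherwise.

Writing $n_{\rm close}$ and $n_{\rm clear}$ for the numbers of close and clear windows, we obtain
$$\tilde S\le N\ln M+B\ln(T|\mathcal U|)+6+n_{\rm bad}\ln T+n_{\rm close}\ln3 .$$

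By (5) and Lemma 1(b), summed over at most $T$ windows,
$$\mathbb E\,n_{\rm close}\le\frac{\mathbb E\,n_{\rm clear}}{8N}+2 .$$
By (7), a clear window that is not bad raises an alarm. By (8), each player has at most $2\tilde S$ alarms. Thus $n_{\rm clear}\le2N\tilde S+n_{\rm bad}$.

Combining these bounds gives $\mathbb E\tilde S\le O(\Lambda)+\frac{\ln3}4\,\mathbb E\tilde S$. Since $\frac{\ln 3}4<1$, the lemma follows. ∎

**Lemma 3 (Misjudgments produce surprisal).** *For each player $i$,*
$$\mathbb E\sum_{J\text{ owned by }i}\frac{p_J\phi_J}{\sqrt{\ell_J}}\le8\,\mathbb E\sqrt{\bar\ell^i}+2 .$$

*Proof.* We first show that $\phi_J\le2\min\{D_J,1\}$ when $J$ is audited and not noisy. If there is an alarm, this follows from (8).

Otherwise $|\zeta_J(\mu_J^*)|\le\theta_J+\frac12$. A path that misjudges $J$ has $|\zeta_J(\mu_J)-\zeta_J(\mu^*_J)|>2\Theta+2$, and hence $|\zeta_J(\mu_J)|>\theta_J+1$. The signal $0$ is implausible on such a path. Its conditional probability is thus at most $1-\phi_J(1-1/T)$, which gives $D_J\ge\phi_J/2$.

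For each value $\ell$, the sum of $\min\{D_J,1\}$ over player $i$'s windows with $\ell_J=\ell$ is at most $2$. Indeed, all increments but the last add up to less than $1$. Therefore
$$\sum_{J\text{ owned by }i}\frac{b_J\phi_J}{\sqrt{\ell_J}}\le\sum_{\ell\le\bar\ell^i}\frac4{\sqrt\ell}+\#\{\text{noisy windows}\}.$$
The sum on the right is at most $8\sqrt{\bar\ell^i}$. Take expectations, and use Lemma 1(c) to replace $b_J$ by $p_J$ at a total cost of at most $T\varepsilon\le1$. ∎

### B.3 Surprisal controls regret

Fix a player $i$, and drop her index from $x$, $\gamma$, $\hat m$, $\tilde m$ and $\bar\ell$. Let $e_\tau(z)=\tilde m_\tau(z)-\hat m_\tau(z)$ be her forecast error. The next lemma holds for every realization of play.

**Lemma 4 (Forecast errors on an interval).** *Fix $y,z,p$ and a sign $\sigma\in\{-1,1\}$. Let $I$ be an interval of rounds at whose starts the counter has a constant value $\ell$, and let $\gamma=\sqrt{\ell/R}$. Then*
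$$\sum_{\tau\in I}c_\tau\Big[\sigma e_\tau(z)-\frac\gamma{2p}\Big]\le 24W\sqrt{|I|}+3\sum_{\tau\in I}\rho_\tau+3W^2\sqrt R\sum_{J\subseteq I}\frac{p\,\phi_J}{\sqrt{\ell_J}},$$
*where $J$ ranges over the windows of the lanes $(i,y,z,p,k)$, for all $k$.*

*Proof.* Write $I=\{\tau_0,\dots,\tau_1\}$. Let $E_\tau$ be the set of paths that agree with the actual record at the start of round $\tau$, and let $Z_\tau=Q(E_\tau)$. These sets decrease. Since the counter is constant, $Z_{\tau_0}\le3Z_{\tau_1}$.

For $h\in E_{\tau_0}$, let $\tau(h)$ be the last round in $I$ with $h\in E_\tau$. Let $m_\tau(h)$ be the value of $v^i_\tau(z,x_\tau^{-i})$ on $h$, and put
$$f_\tau(h)=c_\tau\Big[\sigma\big(\tilde m_\tau(z)-m_\tau(h)\big)-\frac\gamma{2p}\Big].$$
By the definition of the forecast, the left side of the lemma equals
$$\sum_{h\in E_{\tau_0}}Q(h)\sum_{\tau=\tau_0}^{\tau(h)}\frac{f_\tau(h)}{Z_\tau}.\tag{9}$$

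Fix $h$. Let $\nu(h)$ be the number of windows of these lanes that lie inside $\{\tau_0,\dots,\tau(h)-1\}$ and are misjudged by $h$. We claim that for every $s\in\{\tau_0,\dots,\tau(h)\}$,
$$\sum_{\tau=s}^{\tau(h)}f_\tau(h)\le U(h):=8W\sqrt{|I|}+\sum_{\tau\in I}\rho_\tau+\frac{W^2p}\gamma\,\nu(h).\tag{10}$$

If a window $J$ in this range is not misjudged, then $|\tilde\mu_J-\mu_J^*|\le\sum_{\tau\in J}\rho_\tau$ gives
$$\sum_{\tau\in J}\big(f_\tau(h)-\rho_\tau\big)\le W\sqrt{n_J}-\frac{\gamma n_J}{2p}\le\min\Big\{W\sqrt{|J|},\ \frac{W^2p}{2\gamma}\Big\}.\tag{11}$$

Partition $\{s,\dots,\tau(h)-1\}$ into dyadic windows, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|I|}$. Apply the first bound in (11) to those that are not misjudged.

Split each of the others in half, and keep splitting until no part is misjudged. This process ends, because a single round is never misjudged: its discrepancy is at most $c_\tau\le\sqrt{c_\tau}$. Each final part has a misjudged parent, so there are at most $2\nu(h)$ final parts. Apply the second bound in (11) to them. The remaining round $\tau(h)$ contributes at most $1$. This proves (10).

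The weights $1/Z_\tau$ are non-decreasing. The inner sum in (9) is therefore a non-negative combination of the sums in (10), with total weight $1/Z_{\tau(h)}$. Since $U(h)\ge0$, it is at most $U(h)/Z_{\tau_1}\le3U(h)/Z_{\tau_0}$.

It remains to sum over $h$. A window $J$ counted in $\nu(h)$ is processed between the starts of rounds $\tau_0$ and $\tau_1$, so $\ell_J=\ell$. The paths that count it agree with the record just before $J$ is processed. Their total probability is thus at most $\phi_JZ_{\tau_0}$. Substituting $1/\gamma=\sqrt{R/\ell}$ completes the proof. ∎

### B.4 Conclusion of the proof

For actions $y,z\in A^i$ and an interval of rounds $I$, define
$$G_{y,z}(I)=\sum_{\tau\in I}x_\tau(y)\big[\tilde m_\tau(z)-\tilde m_\tau(y)\big].$$
By (6), each term equals
$$2\gamma_\tau+x_\tau(y)\Big[e_\tau(z)-\frac{\gamma_\tau}{x_\tau(z)}\Big]+x_\tau(y)\Big[-e_\tau(y)-\frac{\gamma_\tau}{x_\tau(y)}\Big].$$
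If $x_\tau(z)\in[p,2p)$, then $1/x_\tau(z)>1/(2p)$. So Lemma 4, summed over $p$, bounds the second term using $(y,z)$ and $\sigma=1$. It bounds the third term using $(y,y)$ and $\sigma=-1$.

Fix a partition of $[T]$ into at most $C+1$ intervals. Let $I_k$ be the set of rounds lying entirely inside its $k$-th interval. Cutting the sets $I_k$ wherever the counter changes leaves at most $C+\bar\ell$ intervals. Lemma 4, inequality (4) and the Cauchy–Schwarz inequality give
$$\sum_k[G_{y,z}(I_k)]_+\le2\sqrt{\bar\ell R}+48LW\sqrt{(C+\bar\ell)R}+18L\sqrt{BR}+6W^2\sqrt R\sum_{J\text{ owned by }i}\frac{p_J\phi_J}{\sqrt{\ell_J}} .$$
By Lemmas 2 and 3 and Jensen's inequality,
$$\mathbb E\sum_k[G_{y,z}(I_k)]_+=O\big(LW^2\sqrt{(C+\Lambda)R}\big).\tag{12}$$

We now pass from nominal strategies to actual play. With an ideal coin, (2) averages to the owner's nominal strategy. By Lemma 1(a), for each period $t$ of round $\tau$, the law of $a_t$ is within $|A|\varepsilon=1/T$ of $\mathbb E\big[\bigotimes_jx_\tau^j\big]$ in $\ell_1$-distance. For periods outside all windows the two are equal.

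Replacing $u_t$ by $\tilde v_\tau$ changes the gain from any deviation $\psi$ by at most $2\rho_\tau$. Under $\tilde v_\tau$ and the nominal strategies, this gain is
$$\sum_yx_\tau(y)\big[\tilde m_\tau(\psi(y))-\tilde m_\tau(y)\big].$$
Finally, at most $\min\{T,(C+1)P\}\le\sqrt{(C+1)PT}$ periods lie outside the rounds in the sets $I_k$. The regrets on the intervals of the partition therefore sum to at most
$$P\sum_{y,z}\mathbb E\sum_k[G_{y,z}(I_k)]_++2P\sum_\tau\rho_\tau+1+\sqrt{(C+1)PT}.$$

By (4), (12) and $PR\le T$, this is $O\big(K^2LW^2\sqrt{P(C+\Lambda)T}\big)$. We have
$$W^2=O(N^2L^3),\qquad P\le NK^2L^2,\qquad \Lambda=O\big(N^2K^2L^3B\ln(e|\mathcal U|)\big).$$
The partition was arbitrary, so the theorem follows. ∎

## C Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Partition $[T]$ greedily into maximal intervals $I_1,\dots,I_m$ whose internal variation is at most $\frac12|I_k|^{-1/2}$. Every game is within $\frac12T^{-1/2}$ of the universal catalog, so $B\le m$.

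For $k<m$, let $\Delta_k$ be the variation on $I_k$ including the step that leaves it. Maximality gives $\Delta_k>(8|I_k|)^{-1/2}$. By Hölder's inequality,
$$m-1\le\sum_{k<m}(8|I_k|)^{1/3}\Delta_k^{2/3}\le2T^{1/3}\Delta^{2/3}.$$

Any two games on $I_k$ differ by at most $\frac12|I_k|^{-1/2}$. Hence
$$\sum_{t\in I_k}\mathrm{gap}(\bar\delta_{I_k};u_t)\le\sum_i\mathrm{Reg}^i(I_k)+\sqrt{|I_k|}.$$
Sum over $k$ and apply Theorem 1 with $C=m-1$. ∎

**Proof of Corollary 3.** In each batch, let every player deviate to her part of a welfare-maximizing outcome. Summing over players and using smoothness gives
$$(1+\mu)\sum_t\mathbb E\,\mathrm{SW}_t(a_t)\ge\lambda\sum_t\max_a\mathrm{SW}_t(a)-\sum_i\mathrm{Reg}_V^i .$$
Theorem 1 yields the first claim.

For the second, replace each $\bar\delta_{\mathcal T_k}$ by a nearest correlated equilibrium. Welfare lies in $[0,N]$, so by (1) the total changes by at most $N\max_t\mathrm{const}(u_t)\cdot err$. Now apply Corollary 1. ∎
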